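# Overshoot Limits for Frame-Invariant First Order Control on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic tracking controller of Prabhu, Saxena and Sastry moves the configuration error through commuting matrices. So does every controller that is independent of the choice of tool frame. We determine the cost of this property. On any connected matrix Lie group, global control with commuting errors and bounded overshoot is possible exactly when the group has a locally bounded logarithm. For algebraic groups we give an algebraic criterion for this, which fails on some groups with surjective exponential map. On $GL(n,\mathbb C)$, $n\ge2$, consider initial errors with $\|g\|,\|g^{-1}\|\le R$, where $R>1$. The least worst-case condition number that a frame-invariant controller passes through lies between $R^{\lfloor n/2\rfloor}/5$ and $12R^{n/2+2}$. The upper bound is attained by an explicit time-varying controller that stores the initial error. For fixed $R$, logarithmic control with any branch has at least twice the optimal exponent.

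## I. Introduction

A main attraction of geometric control is that it needs no coordinates. Prabhu, Saxena and Sastry [1] give such a controller for fully actuated first order systems on a matrix Lie group. It shrinks a logarithm of the error at a constant rate. They conclude that tracking is globally exponential whenever the exponential map is surjective, in particular on $GL(n,\mathbb C)$. Their proofs rest on commutativity, and they close by asking about inputs that do not commute with the error.

A rate of convergence does not say how large the error becomes on the way. In this paper, we bound this transient for all controllers whose errors commute, including time-varying, dynamic and discontinuous ones. The class contains every frame-invariant controller.

Qualitatively, the logarithm cannot be improved within this class. No member converges from a larger set, or has bounded overshoot on more groups. Quantitatively, it can be improved, but only so far. For $GL(n,\mathbb C)$ with $n$ even and initial errors satisfying $\|g^{\pm1}\|\le R$, the picture is as follows.

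| Controllers | Least worst-case peak condition number |
|---|---|
| Unrestricted (classical) | $R^2$ |
| Frame-invariant | between $R^{n/2}/5$ and $12R^{n/2+2}$ |
| Logarithmic, any branch | at least $(R^{n/2}-R^{-n/2})^2/n^4$ |

Section II covers earlier work and Section III collects the results we quote. Section IV-A states the problem, and Section IV-B decides when overshoot can be bounded at all. Sections IV-C to IV-E prove the bounds in the table. Section V works through several groups.

## II. Related Work

Bullo and Murray [2] studied logarithmic feedback on $SO(3)$ and $SE(3)$, and Lynch and Park [3] state a first order tracking law on $SE(3)$. After [1], Bartelt et al. [4] used well-behaved branches of the logarithm for path following on a class of groups with surjective exponential map. We know of no earlier lower bound on the overshoot of all frame-invariant controllers.

Djoković and Hofmann [5] survey criteria for surjectivity of the exponential map, including criteria based on centralizers of nilpotent elements. Our criterion for local boundedness is in the same spirit.

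The closest antecedent of our lower bound is due to Halmos, Lumer and Schäffer [6]. They used an annulus to construct invertible operators on infinite-dimensional Hilbert space with no square root. We replace their eigenvectors by singular vectors. Exel and Loring [7] used winding numbers as obstructions for almost commuting matrices. Exponentially small singular values of the kind we use are familiar from twisted Toeplitz matrices [8].

For the upper bound, the idea of joining a matrix to the identity by moving a zero along a ray that avoids the spectrum is classical; see Mortini and Rupp [9]. Bounding inverses through Blaschke products follows Nikolski [10]. We also use a theorem of Crouzeix and Greenbaum [11] and an inequality of Hotz and Huckemann [12] for means on the circle.

## III. Mathematical Background

### A. Matrix Lie Groups

Throughout, $G$ is a closed connected subgroup of $GL(n,\mathbb C)$ with Lie algebra $\mathfrak g$. A *logarithm* of $A\in G$ is any $X\in\mathfrak g$ with $e^X=A$. Matrix norms are spectral norms, and $\kappa(A)=\|A\|\|A^{-1}\|$. For $R>1$, let
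$$\mathcal B_R=\{A\in GL(n,\mathbb C):\ \|A\|\le R,\ \|A^{-1}\|\le R\}.$$
A matrix $E$ is *elliptic* if it is diagonalizable with eigenvalues of modulus one. We write $\mathfrak z_E=\{Y\in\mathfrak g:YE=EY\}$.

We call $G$ *algebraic* if it is the identity component of a group defined by polynomial equations in the real and imaginary parts of the entries. Such groups have two standard properties [13, Ch. 4].

* **(A1)** Every element is $Ee^Y$, with $E\in G$ elliptic and $Y\in\mathfrak z_E$ having real spectrum.
* **(A2)** The Lie algebra is $(\mathfrak k\oplus\mathfrak t)\ltimes\mathfrak u$, where $\mathfrak k$ is semisimple, $\mathfrak t$ is abelian and commutes with $\mathfrak k$, and $\mathfrak u$ consists of nilpotent matrices.

### B. Functions on an Annulus

Let $\Omega=\{1/R<|z|<R\}$ and $w=\ln R$. By [11, Sec. 5], if $A\in\mathcal B_R$ and $f$ is holomorphic near $\overline\Omega$, then
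$$\|f(A)\|\le(1+\sqrt2)\max_{\partial\Omega}|f|.\tag{1}$$

The strip $|\mathrm{Re}\,\zeta|<w$ has Green function
$$\ln\left|\frac{\cos\big(\pi(\zeta+\bar\eta)/4w\big)}{\sin\big(\pi(\zeta-\eta)/4w\big)}\right|.$$
Summing over the poles $\eta+2\pi i\mathbb Z$ gives the Green function $\mathcal G(e^\zeta,e^\eta)$ of $\Omega$. Since $|\cos(x+iy)|\le\cosh y$ and $|\sin(x+iy)|\ge|\sinh y|$,
$$\mathcal G(z,a)\le\sum_{l\in\mathbb Z}\psi(\arg a-\arg z+2\pi l),\qquad \psi(r)=\ln\coth\frac{\pi|r|}{4w}.\tag{2}$$
The function $\psi$ is convex on $(0,\infty)$, decays exponentially, and has $\int_{\mathbb R}\psi=\pi w$.

We also need the classical Blaschke factors of $\Omega$. Put $q=R^{-4}$ and
$$\Theta(u)=\prod_{j\ge0}(1-q^ju)(1-q^{j+1}/u),\qquad F_a(z)=\frac{\Theta(z/a)}{\Theta(\bar az/R^2)}.$$
The product gives $\Theta(q/u)=\Theta(u)$ and $\Theta(qu)=\Theta(1/u)=-\Theta(u)/u$. For $a\in\Omega$, the function $F_a$ is holomorphic near $\overline\Omega$, and its only zero there is a simple one at $a$. Conjugating the denominator and using these identities shows that
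$$|F_a(z)|=1\ \text{ if }|z|=1/R,\qquad |F_a(z)|=R/|a|\ \text{ if }|z|=R.\tag{3}$$
If $|a|=R^{1-2\alpha}$, the maximum principle therefore gives
$$|F_a(z)|=(R|z|)^\alpha e^{-\mathcal G(z,a)}.\tag{4}$$

## IV. Frame-Invariant Control on Matrix Lie Groups

### A. Problem Formulation

We use the model of [1]. The state obeys $\dot g_{ST}=g_{ST}u$, the reference $g_{SD}$ has body velocity $\hat V$, and the error is $g=g_{ST}^{-1}g_{SD}$. Writing $u=g\hat Vg^{-1}+\nu$ gives
$$\dot g=-\nu g.\tag{5}$$

We identify a *controller* with its error trajectories when the reference is at rest. Thus for each $A$ in a *domain* $D\subset G$ there is a continuous curve $\Phi_t(A)\in G$, with $\Phi_0(A)=A$ and $\Phi_t(A)\to I$ as $t\to\infty$. By (5), the controllers we construct produce the same errors for every reference.

A controller is *logarithmic* if $\Phi_t(A)=\exp(e^{-kt}X)$, where $k>0$ is the gain and $X$ is some logarithm of $A$. These are the trajectories of [1], with any choice of branch.

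A change of tool frame multiplies $g_{ST}$ and $g_{SD}$ on the right by the same element, and so conjugates the error. We call a controller *frame-invariant* if $D$ is invariant under conjugation and
$$\Phi_t(hAh^{-1})=h\Phi_t(A)h^{-1}\quad\text{for all }h\in G.$$
We call it *commutative* if the matrices on each trajectory commute with one another.

**Lemma 1.** *Logarithmic controllers and frame-invariant controllers are commutative.*

*Proof.* The first case is clear. In the second, every $h\in G$ that commutes with $A$ commutes with every $\Phi_t(A)$. Apply this to $h=A$, and then to $h=\Phi_{t'}(A)$. ∎

A controller has *bounded overshoot* if the trajectories starting in any compact subset of $G$ remain in a compact subset of $G$. It is *uniformly exponential* if $D=G$ and each compact $S\subset G$ has a constant $C_S$ with
$$\|\Phi_t(A)-I\|\le C_Se^{-kt}\|A-I\|\qquad(A\in S,\ t\ge0).$$
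On $GL(n,\mathbb C)$, its *peak* is
$$P(R)=\sup\{\kappa(\Phi_t(A)):A\in D\cap\mathcal B_R,\ t\ge0\}.$$

### B. Proof of the Criterion for Bounded Overshoot

We first show that a bounded commuting trajectory, however long, yields a bounded logarithm.

**Lemma 2.** *For every compact $Q\subset G$ there is an $M$ with the following property. If $T\subset Q$ is a connected set of commuting matrices containing $I$, then every $A\in T$ has a logarithm of norm at most $M$.*

*Proof.* Since $G$ is closed, there is a $\delta>0$ such that, for $h\in G$ with $\|h-I\|<\delta$, the power series $\log h$ lies in $\mathfrak g$ and has norm at most one. Cover $Q$ by open sets $W_1,\dots,W_M\subset G$ such that $\|xy^{-1}-I\|<\delta$ whenever $x,y$ lie in the same $W_i$.

Since $T$ is connected, a chain of overlapping sets $W_i\cap T$ leads from $I$ to $A$, and we may take it without repetitions. This gives points $I=x_0,\dots,x_r=A$ of $T$, with $r\le M$ and consecutive points in a common $W_i$. The matrices $\log(x_jx_{j-1}^{-1})$ commute, so their sum is the required logarithm. ∎

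**Theorem 1.** *The domain of every commutative controller lies in $\exp\mathfrak g$. Moreover, consider the following statements.*

* *(a) Some commutative controller with dense domain has bounded overshoot.*
* *(b) The elements of each compact subset of $G$ have logarithms of uniformly bounded norm.*
* *(c) Every elliptic $E\in G$ has a logarithm that commutes with all nilpotent matrices in $\mathfrak z_E$.*

*Then (a) and (b) are equivalent and imply (c). If $G$ is algebraic, all three are equivalent. Under (b), a logarithmic controller that starts from a logarithm of least norm has bounded overshoot and is uniformly exponential.*

*Proof.* The first claim is Lemma 2 applied to the closure of one trajectory.

*(a) implies (b).* Let $W\subset G$ be open and relatively compact. By Lemma 2, $D\cap W$ lies in $\exp\{X\in\mathfrak g:\|X\|\le M\}$ for some $M$. This set is compact, so it contains $W$.

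*(b) implies (a) and the last claim.* On a compact set, a least logarithm satisfies $\|X\|\le C\|A-I\|$. This follows from the power series near $I$ and from (b) elsewhere. The matrices $e^{sX}$, $0\le s\le1$, then stay in a compact set, and $\|e^{sX}-I\|\le s\|X\|e^{\|X\|}$.

*(b) implies (c).* Let $M$ be the bound in (b) for a compact neighborhood of $E$. We claim that
$$\text{every }Y\in\mathfrak z_E\text{ commutes with a logarithm of }E\text{ of norm at most }M.\tag{6}$$
For small $\epsilon>0$, let $X_\epsilon$ be a logarithm of $Ee^{\epsilon Y}$ of norm at most $M$. The restrictions of $Ee^{\epsilon Y}$ to different eigenspaces of $E$ have disjoint spectra, so $E$ is a polynomial in $Ee^{\epsilon Y}$. Hence $X_\epsilon$ commutes with $E$, with $e^{\epsilon Y}$, and with $Y$. A limit point as $\epsilon\to0$ proves (6).

Now fix a regular element $Y$ of $\mathfrak z_E$. Its centralizer in $\mathfrak z_E$ lies in a Cartan subalgebra $\mathfrak h$, which is nilpotent. Let $L$ be the set of logarithms of $E$ in $\mathfrak h$ with spectral radius at most $M$. Each $X\in L$ is diagonalizable because $e^X$ is. Thus $\mathrm{ad}\,X$ is both semisimple and nilpotent on $\mathfrak h$, and vanishes there. The elements of $L$ are therefore simultaneously diagonalizable, with eigenvalues in a finite set. So $L$ is finite.

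Choose nilpotent matrices $N_1,\dots,N_d\in\mathfrak z_E$ whose span contains all nilpotent matrices in $\mathfrak z_E$. For $x\in\mathbb R^d$, put $h_x=e^{x_1N_1}\cdots e^{x_dN_d}$. Applying (6) to $h_xYh_x^{-1}$ gives
$$\min_{X\in L}\|h_xXh_x^{-1}\|\le M\qquad\text{for all }x.$$
Each map $x\mapsto h_xXh_x^{-1}$ is polynomial. If all of them were nonconstant, all would tend to infinity along a generic ray. So one is constant, and that $X$ commutes with every $N_i$.

*(c) implies (b) for algebraic $G$.* We first prove (6) for each elliptic $E$, with $M$ depending on $E$. Let $\mathfrak c$ consist of the elements of $\mathfrak z_E$ that commute with all nilpotent matrices in $\mathfrak z_E$. It is an ideal of $\mathfrak z_E$ and the Lie algebra of an algebraic group. Its own nilpotent matrices are central in it.

Apply (A2) to $\mathfrak c$. Then $\mathfrak a=\mathfrak t\oplus\mathfrak u$ is the center of $\mathfrak c$ and $\mathfrak k=[\mathfrak c,\mathfrak c]$, so both are ideals of $\mathfrak z_E$. The semisimple algebra $\mathfrak k$ contains no nonzero nilpotent matrix, so it is the Lie algebra of a compact connected group $K$.

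Write the logarithm given by (c) as $X_{\mathfrak a}+X_{\mathfrak k}$. The matrix $X_{\mathfrak a}$ is diagonalizable, being a difference of commuting diagonalizable matrices. It lies in an abelian ideal, so $(\mathrm{ad}\,X_{\mathfrak a})^2=0$ on $\mathfrak z_E$. Hence it is central in $\mathfrak z_E$.

Any $Y\in\mathfrak z_E$ acts on $\mathfrak k$ as $\mathrm{ad}\,Y'$ for some $Y'\in\mathfrak k$. By conjugacy of maximal tori, $hX_{\mathfrak k}h^{-1}$ commutes with $Y'$ for some $h\in K$. Then $h(X_{\mathfrak a}+X_{\mathfrak k})h^{-1}$ is a logarithm of $E$ that commutes with $Y$. Compactness of $K$ gives (6).

Finally, write any $A\in G$ as $Ee^{Y_0}$ by (A1). Consider the map $(h,Y)\mapsto hEe^Yh^{-1}$ from $G\times\mathfrak z_E$ to $G$, and its left-trivialized derivative at $(I,Y_0)$. The derivative in $Y$ has image $\mathfrak z_E$, because $\mathrm{ad}\,Y_0$ has real spectrum. The derivative in $h$ is $\mathrm{Ad}_{A^{-1}}-1$. This is invertible on $\mathfrak g/\mathfrak z_E$, where each eigenvalue of $\mathrm{Ad}_A$ is a positive number times a number of modulus one other than $1$.

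The map is therefore a submersion at $(I,Y_0)$. Every element near $A$ has the form $hEe^Yh^{-1}$, with $h$ and $Y$ in fixed compact sets. With $X$ from (6), it has the bounded logarithm $h(X+Y)h^{-1}$. A finite cover proves (b). ∎

### C. Proof of the Lower Bound on $GL(n,\mathbb C)$

The obstruction to a small peak is a winding number. For $A\in GL(n,\mathbb C)$ and $|z|=1$, let $\sigma(z)\le\sigma'(z)$ be the two smallest singular values of $A-zI$.

**Lemma 3.** *Suppose $\sigma(z)<\min\{1,\sigma'(z)\}$ for all $|z|=1$. Let $g(t)$ be a continuous curve in $GL(n,\mathbb C)$ with $g(0)=A$, $g(t)\to I$, and*
$$\|Ag(t)-g(t)A\|\le\epsilon\|g(t)\|\quad\text{for all }t.\tag{7}$$
*Then*
$$\sup_t\kappa(g(t))\ge\inf_{|z|=1}\frac{\sigma'(z)}{\sigma(z)+\epsilon}.$$

*Proof.* Let $v_z$ be a unit right singular vector for $\sigma(z)$. This singular value is simple, so $\phi_t(z)=v_z^*g(t)v_z$ is well defined and continuous in $(t,z)$. Since $|\phi_0(z)-z|\le\sigma(z)<1$, the loop $\phi_0$ winds once around zero. On the other hand, $\phi_t\to1$ uniformly. Hence $\phi_t(z)=0$ for some $t$ and $z$.

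Put $B=g(t)$. Then $Bv_z$ is orthogonal to $v_z$, so
$$\sigma'(z)\|Bv_z\|\le\|(A-zI)Bv_z\|\le(\sigma(z)+\epsilon)\|B\|.$$
Now use $\|Bv_z\|\ge1/\|B^{-1}\|$. ∎

It remains to find a well-conditioned matrix with a large gap between these singular values.

**Theorem 2.** *Let $n\ge2$, $R>1$ and $m=\lfloor n/2\rfloor$. There is an $A\in\mathcal B_R$ such that every continuous curve in $GL(n,\mathbb C)$ that starts at $A$, tends to $I$ and satisfies (7) has*
$$\sup_t\kappa(g(t))\ge\Big(5R^{-m}+\frac{\epsilon R}{R-1}\Big)^{-1}.\tag{8}$$
*Every commutative controller on $GL(n,\mathbb C)$ with dense domain has $P(R)\ge R^m/5$.*

*Proof.* Both claims are trivial if $R^m\le5$, so assume $R^m>5$. First let $n=2m$. Index the standard basis modulo $2m$, and set
$$Ae_j=Re_{j+1}\quad(0\le j<m),\qquad Ae_j=R^{-1}e_{j+1}\quad(m\le j<2m).$$
Then $A\in\mathcal B_R$, and $A$ is similar to a cyclic permutation.

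Let $|z|=1$. The coordinates of $(A-zI)x$ split into the two vectors
$$R(x_0,\dots,x_{m-1})-z(x_1,\dots,x_m),$$
$$R^{-1}(x_m,\dots,x_{2m-1})-z(x_{m+1},\dots,x_{2m}).$$
If $x_m=0$, their norms are at least $(R-1)\|(x_0,\dots,x_{m-1})\|$ and $(1-R^{-1})\|(x_{m+1},\dots,x_{2m})\|$. The minimax principle gives
$$\sigma'(z)\ge1-R^{-1}.\tag{9}$$

If $z^{2m}=1$, then $\sigma(z)=0$. Otherwise
$$(zI-A)^{-1}=\frac{z^{2m-1}}{z^{2m}-1}\sum_{r=0}^{2m-1}z^{-r}A^r.$$
For $0\le l\le j\le m$, the $(j,l)$ entry of the sum is $(R/z)^{j-l}$. Let $p=\lfloor m/2\rfloor$. The block with $0\le l\le p$ and $m-p\le j\le m$ has rank one, and computing its norm yields
$$\|(zI-A)^{-1}\|\ge\frac{R^m}2\sum_{i=0}^pR^{-2i}\ge\frac{R^m-1}{2(1-R^{-2})}.$$
Consequently
$$\sigma(z)\le\frac{4(1-R^{-1})}{R^m-1}<5R^{-m}(1-R^{-1}).\tag{10}$$
For odd $n$, append the diagonal entry $R$ to $A$. The new singular value $|R-z|$ is at least $1-R^{-1}$, so (9) and (10) still hold. Lemma 3 now gives (8).

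The strict inequalities $\sigma<1$ and $\sigma<5R^{-m}\sigma'$ on the unit circle persist for all matrices in a neighborhood of $A$. This neighborhood meets the interior of $\mathcal B_R$, as we see by moving the singular values of $A$ slightly toward $1$. A dense domain contains a point of the intersection. Lemma 3 with $\epsilon=0$ applies to the trajectory from that point. ∎

### D. Proof of the Matching Upper Bound

Logarithmic control follows the functions $z^s$, with $s=e^{-kt}$. We replace them by
$$f_s(z)=\frac{F_{a_s}(z)}{F_{a_s}(1)},\qquad a_s=-R^{1-2s}.$$
For $z\notin(-\infty,0]$, these functions are nonzero, holomorphic in $z$ and smooth in $s$. The identities for $\Theta$ give
$$f_0(z)=1,\qquad f_1(z)=z,\qquad f_s(1)=1.$$

We must rotate the spectrum away from the negative axis. Let $\theta_1,\dots,\theta_n$ be the arguments of the eigenvalues of $A$, with multiplicity. Let $\mu$ be the least minimizer in $[-\pi,\pi]$ of
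$$V(y)=\sum_j\mathrm{dist}(y-\theta_j,2\pi\mathbb Z)^2.$$
Inequality (11) below is a symmetric form of the optimality condition in [12].

**Lemma 4.** *For any minimizer $\mu$, no eigenvalue $\lambda_j$ of $e^{-i\mu}A$ is negative. If all $\lambda_j$ lie in $\Omega$, then $\sum_j\mathcal G(a,\lambda_j)\le nw/2$ for every negative $a\in\Omega$.*

*Proof.* Let $\Lambda$ be the multiset of numbers $\theta_j-\mu-\pi+2\pi l$, with $1\le j\le n$ and $l\in\mathbb Z$. The distributional second derivative of $V(\mu+y)$ is $2n-4\pi\sum_{r\in\Lambda}\delta_r$. Its integral against $(\rho-|y|)_+$ equals $V(\mu+\rho)+V(\mu-\rho)-2V(\mu)$, which is nonnegative. Hence
$$\sum_{r\in\Lambda}(\rho-|r|)_+\le\frac{n\rho^2}{2\pi}=\frac n{2\pi}\int_{\mathbb R}(\rho-|y|)_+\,dy.\tag{11}$$
Taking $\rho$ small shows that $0\notin\Lambda$, which is the first claim.

Next, $\psi(r)=\int_0^\infty(\rho-|r|)_+\psi''(\rho)\,d\rho$, with $\psi''\ge0$. Integrating (11) against $\psi''$ gives
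$$\sum_{r\in\Lambda}\psi(r)\le\frac n{2\pi}\int_{\mathbb R}\psi=\frac{nw}2.$$
The second claim follows from (2). ∎

**Theorem 3.** *Fix $R>1$ and $k>0$. For an initial error $A\in GL(n,\mathbb C)$, put*
$$\gamma(t)=e^{is\mu}f_s(e^{-i\mu}A),\qquad s=e^{-kt}.$$
*The controller $u=g\hat Vg^{-1}-\dot\gamma\gamma^{-1}$ is frame-invariant and uniformly exponential on $GL(n,\mathbb C)$. Its peak satisfies $P(R)\le12R^{n/2+2}$.*

*Proof.* By Lemma 4, $\gamma$ is a smooth curve of invertible matrices. It starts at $A$, so (5) gives $g=\gamma$. The controller is frame-invariant because $\mu$ depends only on the eigenvalues.

Write $\Gamma(s,\mu,A)=e^{is\mu}f_s(e^{-i\mu}A)$. As $A$ ranges over a compact set $S$ and $\mu$ over all its minimizers in $[-\pi,\pi]$, the pairs $(\mu,A)$ form a compact set. By Lemma 4, $\Gamma$ is smooth near this set, so $\partial_s\Gamma$ is bounded there for $0\le s\le1$.

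Near $A=I$ we have $|\theta_j|=O(\|A-I\|)$, and $V(\mu)\le V(0)$ gives $|\mu|\le2\max_j|\theta_j|$. Also $\partial_s\Gamma(s,0,I)=0$. Thus $\|\partial_s\Gamma\|\le C_S\|A-I\|$ throughout $S$. Integrating from $s=0$ shows that the controller is uniformly exponential.

To bound the peak, let $A\in\mathcal B_R$, $A'=e^{-i\mu}A$, $0<s<1$ and $a=a_s$. Scalar factors do not affect $\kappa$, so we must bound $\kappa(F_a(A'))$. By (1) and (3),
$$\|F_a(A')\|\le(1+\sqrt2)R^2.\tag{12}$$

Suppose first that the eigenvalues $\lambda_j$ of $A'$ lie in $\Omega$, and put $U=\sum_j\mathcal G(\cdot,\lambda_j)$. By (4), we can choose an integer $l$ so that $b(z)=z^{-l}\prod_jF_{\lambda_j}(z)$ satisfies
$$|b(z)|=C|z|^\beta e^{-U(z)},\qquad 0\le\beta<1.$$
The Cayley–Hamilton theorem gives $b(A')=0$. Therefore
$$H(z)=\frac{1-b(z)/b(a)}{F_a(z)}$$
is holomorphic near $\overline\Omega$ and satisfies $H(A')=F_a(A')^{-1}$.

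On both boundary circles, (3) says that $|F_a(z)|=\max\{1,|z/a|\}$. Hence, on $\partial\Omega$,
$$|H(z)|\le\frac{1+|z/a|^\beta e^{U(a)}}{\max\{1,|z/a|\}}\le1+e^{U(a)}\le2R^{n/2},$$
where the last step is Lemma 4. Together with (1) and (12), this gives
$$\kappa(F_a(A'))\le2(1+\sqrt2)^2R^{n/2+2}<12R^{n/2+2}.$$

If some eigenvalues lie on $\partial\Omega$, apply this bound with $R'>R$ and let $R'\downarrow R$. This is valid because $\mu$ does not depend on $R$, and $f_s$ depends continuously on $R$, locally uniformly off $(-\infty,0]$. The case $s=1$ follows by continuity. ∎

### E. Proof that Logarithmic Control Is Not Optimal

To treat all branches at once, we use a matrix whose eigenvalues are all double.

**Theorem 4.** *Let $n\ge2$, $R>1$ and $m=\lfloor n/2\rfloor$. There is an $A\in\mathcal B_R$ such that every complex matrix $X$ with $e^X=A$ satisfies*
$$\max_{0\le s\le1}\kappa(e^{sX})\ge\frac{(R^m-R^{-m})^2}{n^4}.$$

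*Proof.* First let $n=2m$, and put $\tau=R^m-R^{-m}$. The shear $J=\begin{pmatrix}1&\tau\\0&1\end{pmatrix}$ has singular values $R^{\pm m}$. So $J=OT^m$, with $O$ orthogonal and $T$ positive definite with eigenvalues $R^{\pm1}$. On $(\mathbb C^2)^m$, define
$$A(x_1,\dots,x_m)=(OTx_m,\ Tx_1,\dots,Tx_{m-1}).$$
Then $A\in\mathcal B_R$. The leading block of $A^r$ is $J^{r/m}$ if $m$ divides $r$, and zero otherwise. For every polynomial $p$, the $(1,2)$ entry of $p(A)$ is therefore
$$p(A)_{12}=\frac\tau{m^2}\sum_{\omega^m=1}\omega p'(\omega).\tag{13}$$

The characteristic polynomial of $A$ is $(z^m-1)^2$. An eigenvector for a given eigenvalue is determined by $x_1$, which must be an eigenvector of $J$. So each root $\omega$ has a single Jordan block $\omega I+N$, of size two.

Since $X$ commutes with $A$, it is a polynomial in $A$. On each block it equals $iy_\omega I+N/\omega$, with $y_\omega$ real. Thus (13) gives
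$$(e^{sX})_{12}=\frac{\tau s}{m^2}Z(s),\qquad Z(s)=\sum_\omega e^{isy_\omega}.$$

Let $\eta=\max_{0\le s\le1}s|Z(s)|$, and note that $|Z(-s)|=|Z(s)|\le m$. The function $(1-|s|)_+$ has integral one and nonnegative Fourier transform. Hence
$$m\le\int_{-1}^1(1-|s|)|Z(s)|^2ds\le2\int_0^\infty\min\{m,\eta/s\}^2ds=4m\eta.$$
At the maximizing $s$, both $\|e^{sX}\|$ and $\|e^{-sX}\|$ are at least $\tau/(4m^2)$, which proves the claim.

For odd $n$, append the diagonal entry $R$. It is a new eigenvalue, so every logarithm is block diagonal and the bound persists. ∎

### F. Discussion

Theorems 2 and 3 determine the optimal frame-invariant peak to within a factor $60R^{5/2}$, independent of $n$. In particular, along a sequence of radii $R_n>1$, the optimal peak stays bounded as $n\to\infty$ exactly when $R_n=1+O(1/n)$.

The plant itself forces no growth. If $A=e^Ye^{Y'}$ is a polar decomposition, with $Y$ skew-Hermitian and $Y'$ Hermitian, then the path $e^{sY}e^{sY'}$ has condition number $\kappa(A)^s$. This path depends on a choice of inner product, so it is not frame-invariant.

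Inequality (8) bears on the question in [1] about noncommuting inputs. To keep the condition number at most $P$ from the matrix of Theorem 2, a trajectory must have
$$\sup_t\frac{\|Ag(t)-g(t)A\|}{\|g(t)\|}\ge(1-R^{-1})(P^{-1}-5R^{-m}).$$
For fixed $R$, a dimension-free bound on the peak thus requires an amount of noncommutativity that does not vanish as $n$ grows.

## V. Examples

### A. Groups with Bounded Overshoot

The following algebraic groups satisfy condition (c). In a compact connected group, every element has a logarithm and the Lie algebra has no nonzero nilpotent matrices. In $GL(n,\mathbb C)$, an elliptic $E$ has a logarithm that is a polynomial in $E$. The same logarithm works in $U(p,q)$, because the eigenspaces of $E$ are orthogonal for the indefinite form.

In $SE(n)$, an elliptic element is conjugate to a rotation $E$. The nilpotent matrices in $\mathfrak z_E$ generate translations along the fixed subspace of $E$. A skew-symmetric logarithm that vanishes on this subspace commutes with them.

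### B. Surjectivity without Bounded Overshoot

The unit dual quaternions form the group of matrices $\begin{pmatrix}h&ph\\0&h\end{pmatrix}$ with $h\in SU(2)$ and $p\in\mathfrak{su}(2)$. This is the double cover of $SE(3)$. Its exponential map is surjective, since every rigid motion is a screw motion and an extra full turn about the axis reaches the other lift.

However, an element of the Lie algebra that commutes with all translations has no rotational part, so it cannot be a logarithm of $-I$. Condition (c) fails, and no commutative controller with dense domain has bounded overshoot. Accepting both $I$ and $-I$ as targets amounts to returning to $SE(3)$.

The same failure occurs on $GL(n,\mathbb H)$ for $n\ge2$. Every quaternionic matrix is similar to a complex one, so the exponential map is surjective. But only real scalars commute with all nilpotent matrices, and none is a logarithm of $-I$.

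### C. The Group $GL_0(4,\mathbb R)$

This group of real matrices with positive determinant is simulated in [1]. Matrices near $\mathrm{diag}(-1,-2,1,2)$ have a simple negative eigenvalue, and hence no real logarithm. By Theorem 1, no frame-invariant controller on this group converges from any point of that open set.

## VI. Conclusion

Among controllers with commuting errors, logarithmic control has the largest possible domain, and a suitable choice of logarithm has bounded overshoot whenever any such controller does. On algebraic groups, Theorem 1 decides when this happens. On $GL(n,\mathbb C)$, for fixed $R$, the best frame-invariant peak has order exactly $R^{n/2}$, and logarithmic control misses this order by an exponential factor.

The controller of Theorem 3 is tuned to $R$ and stores the initial error, and we have not analyzed it under disturbances. We leave open whether a static frame-invariant feedback can attain the same peak.
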